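\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\setS}{\mathcal S}
\newcommand{\matM}{\mathbb M}
\newcommand{\env}{\mathcal E}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Optimal Convergence Radius and a Sharp Variation Bound for Projection Neural Networks with a State-Dependent Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider projection neural networks for a $\mu$-strongly monotone,
$K$-Lipschitz variational inequality, with step size $\alpha$ and a
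$K_M$-Lipschitz matrix metric whose spectrum lies in $[L^{-1},L]$. Local
exponential convergence was known for small steps, within a radius of order at
most $\min\{\alpha\mu,\mu^2/K^2\}/K_M$. We prove it for every step size, within a
radius of order
\[
\frac{1}{K_M\max\bigl\{K/\mu,\ \sqrt{\log(1+1/(\alpha\mu))}\bigr\}} .
\]
For each $L>1$ and all sufficiently large $K/\mu$, this dimension-free radius is
optimal up to a factor depending only on $L$. An expanding spiral shows that the
square root of the logarithm cannot be removed. On a compact feasible set where
the operator is bounded by $F_{\max}$, we prove global exponential convergence
for every step size when $LK_MF_{\max}<2\mu$. The known condition has $L^3$ in
place of $L$ and needs a small step. The new threshold is exact for every $L>1$.
For sufficiently large steps, every Lipschitz metric on a compact set gives global
exponential convergence.
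\end{abstract}

\noindent{\bf Keywords:} projection neural networks; variational inequalities;
state-dependent metric; regularized gap function; basin of attraction; sharp
thresholds

\medskip
\noindent{\bf AMS subject classification:} 34D23, 37N40, 47H05, 49J40, 90C33

\section{Introduction}

Many equilibrium problems with constraints can be written as a variational
inequality. The data are a closed convex set $\setS\subset\R^n$ and an operator
$F$, and a solution of $\mathrm{VI}(F,\setS)$ is a point $\bar x\in\setS$ with
\[
\inner{F(\bar x)}{x-\bar x}\ge0,\qquad\forall x\in\setS .
\]
The projected dynamical system \cite{Dupuis1993} and the projection neural network
\cite{Xia2002} are two classical flows that come to rest exactly at these points.
In a fixed metric, strong monotonicity and Lipschitz continuity of $F$ give global
exponential convergence; see, for instance, \cite{Bot2018}.

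We study the network in which a positive definite matrix $\matM(x)$ preconditions
the operator and also determines the projection,
\begin{equation}\label{eq:flow}
\frac{dx}{dt}=\lambda\bigl(T(x)-x\bigr),\qquad
T(x):=P_{\setS,\matM(x)^{-1}}\bigl(x-\alpha\matM(x)F(x)\bigr).
\end{equation}
Mijajlovi\'c and Ja\'cimovi\'c prove convergence when $\matM^{-1}$ is a Hessian or
a scalar function \cite{Mijajlovic2018}. The Hessian case rests on a Bregman
distance, as in \cite{Alvarez2004}. In discrete time, general matrices are allowed
under a summability condition on their changes \cite{Combettes2014}.

The closest work is that of Alshahrani \cite{Alshahrani2026}, which follows the
preprint \cite{Alshahrani2026a} and treats a general Lipschitz metric. In the
notation of the abstract, it assumes $0<\alpha<2\mu/(LK^2)$ and sets
$\rho=(1-2\alpha\mu/L+\alpha^2K^2)^{1/2}$. Its Theorem~16 gives exponential
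convergence from every $x_0\in\setS$ with
\begin{equation}\label{eq:oldlocal}
\|x_0-\bar x\|_{\matM(x_0)^{-1}}<\frac{2(1-\rho)}{L^{3/2}K_M(1+\rho)} .
\end{equation}
Its Theorem~17 gives global exponential convergence on a compact set when
\begin{equation}\label{eq:oldglobal}
c_g:=1-\rho-\tfrac{\alpha}{2}L^2K_MF_{\max}>0,
\end{equation}
which some step size satisfies exactly when $L^3K_MF_{\max}<2\mu$. A planar
example with periodic orbits shows that global convergence can fail.

The sharpness of these two certificates is not settled there. Since
$1-\rho\le\min\{\alpha\mu/L,\ \mu^2/(LK)^2\}$, the radius \eqref{eq:oldlocal}
shrinks linearly as $\alpha\downarrow0$ and quadratically with $\mu/K$. It also
vanishes at the upper end of the step window, beyond which neither theorem
applies. We show that all three losses can be avoided. What remains is a much
slower shrinkage at small steps, of order $(\log(1/\alpha))^{-1/2}$, and this one
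belongs to the flow itself.

The constraint is responsible for the logarithm. If $F(\bar x)$ is large, the
state can slide quickly along the boundary of $\setS$, and the moving metric can
convert that motion into growth of $\|x-\bar x\|$. Sliding uses up a potential,
and we bound the growth by the logarithm of the amount used. The potential comes
from the regularized gap function of Fukushima \cite{Fukushima1992}. At a fixed
metric that function is a known Lyapunov function, alone or added to a squared
distance \cite{Pappalardo2004,Xia2002}, and a scaled version is used in discrete
time in \cite{Alshahrani2026b}. Here it is formed in the current metric and
differentiated along the flow.

\paragraph{Contributions.}
\begin{itemize}
\item Local exponential stability for every $\alpha>0$
(Theorem~\ref{thm:local}). The explicit radius is linear in $\mu/K$ and depends on
the step only through the square root of a logarithm.
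\item A matching upper bound (Theorem~\ref{thm:optimal}). For fixed $L>1$ and
large enough $K/\mu$, it determines the best dimension-free radius up to a constant
factor, jointly in $\mu$, $K$, $K_M$ and $\alpha$.
\item Global exponential stability for every $\alpha>0$ under
$LK_MF_{\max}<2\mu$ (Corollary~\ref{cor:global}). The constant $2$ cannot be
increased for any $L>1$ (Proposition~\ref{prop:sharp}).
\item Global exponential stability on compact sets with no smallness condition on
the metric variation, once $\alpha>L^2K_M\diam\setS/(2\mu)$
(Corollary~\ref{cor:global}).
\end{itemize}

Section~\ref{sec:notation} fixes the setting, and Section~\ref{sec:gap}
differentiates the gap function. Section~\ref{sec:stability} proves the
convergence theorems. Sections~\ref{sec:planar} and~\ref{sec:spiral} show that they
are sharp. Section~\ref{sec:numbers} evaluates the bounds on the example of
\cite{Alshahrani2026}, and Section~\ref{sec:future} lists what is left open.

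\section{Formulation and Notation}\label{sec:notation}

The set $\setS\subset\R^n$ is nonempty, closed and convex. We write $\|\cdot\|$
for the Euclidean norm and the induced operator norm, and $\|\cdot\|_{\rm F}$ for
the Frobenius norm. For a symmetric positive definite $Q$, put
$\|v\|_Q=\inner{Qv}{v}^{1/2}$, and let $P_{\setS,Q}$ be the nearest-point map onto
$\setS$ in that norm. Throughout, $Q(x):=\matM(x)^{-1}$.

\subsection*{Standing assumptions}

\begin{assumption}[Operator]\label{ass:F}
There are constants $0<\mu\le K$ such that, for all $x,y\in\setS$,
\[
\inner{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|\le K\|x-y\| .
\]
\end{assumption}

\begin{assumption}[Metric]\label{ass:M}
The matrices $\matM(x)$ are symmetric, and there are constants $L\ge1$ and $K_M>0$
such that, for all $x,y\in\setS$,
\[
L^{-1}I\preceq\matM(x)\preceq LI,\qquad\|\matM(x)-\matM(y)\|\le K_M\|x-y\| .
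\]
\end{assumption}

These are the hypotheses of \cite[Theorem~16]{Alshahrani2026} without the step
window. Under them the solution $\bar x$ exists and is unique.

\subsection*{State-dependent projection neural network}

We use the following facts from
\cite[Proposition~4, Lemmas~8 and~9, Proposition~10]{Alshahrani2026}. For all
$\lambda,\alpha>0$ the map $T$ is locally Lipschitz on $\setS$, and its only fixed
point is $\bar x$. From every $x_0\in\setS$, the system \eqref{eq:flow} has a unique
solution, which exists for all $t\ge0$ and stays in $\setS$.

For $x\in\setS$ we abbreviate
\[
Q=Q(x),\quad |v|=\|v\|_{Q(x)},\quad h=x-\bar x,\quad r=r(x)=|h|,
\]
\[
g=F(x)-F(\bar x),\quad d=T(x)-x,\quad u=d/\alpha .
\]
The point $T(x)$ minimizes $\inner{F(x)}{y-x}+|y-x|^2/(2\alpha)$ over $y\in\setS$.
It is therefore the unique point of $\setS$ with
\begin{equation}\label{eq:opt}
\inner{F(x)+Qu}{y-T(x)}\ge0,\qquad\forall y\in\setS .
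\end{equation}
The gain $\lambda$ only rescales time. \emph{In Section~\ref{sec:gap} and in all
proofs we take $\lambda=1/\alpha$, so that $\dot x=u$.} The convergence theorems are
stated for general $\lambda$.

The constants suited to the norm $|\cdot|$ are
\begin{equation}\label{eq:constants}
\hat\mu:=\frac{\mu}{L},\qquad\hat K:=LK,\qquad\hat K_M:=L^{3/2}K_M,\qquad
\kappa:=\frac{\hat K}{\hat\mu}\ge1,\qquad\alpha_0:=\frac{\hat\mu}{4\hat K^2}.
\end{equation}
In particular $\inner{g}{h}\ge\hat\mu r^2$ and
$\pm\inner{g}{v}\le\hat Kr|v|$ for every $v$.

\section{The gap function in a moving metric}\label{sec:gap}

Define the regularized gap in the current metric by
\begin{equation}\label{eq:gap}
f(x):=\max_{y\in\setS}\Bigl\{\inner{F(x)}{x-y}-\frac{1}{2\alpha}\|y-x\|_{Q(x)}^2\Bigr\}
=-\alpha\inner{F(x)}{u}-\frac\alpha2|u|^2 .
\end{equation}
Along a trajectory, $\dot F$ and $\dot Q$ denote the time derivatives of $F(x(t))$
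and $Q(x(t))$.

\begin{lemma}[Derivative of the gap]\label{lem:gap}
Along every trajectory and for almost every $t$,
\begin{equation}\label{eq:fdot}
\dot f=\inner{F(x)+Qu}{u}-\alpha\inner{\dot F}{u}-\frac\alpha2\inner{\dot Qu}{u}.
\end{equation}
At the same times, for all $a,b\in\R^n$,
\begin{equation}\label{eq:dots}
\hat\mu|u|^2\le\mu\|u\|^2\le\inner{\dot F}{u}\le\hat K|u|^2,\qquad
\pm\inner{\dot Qa}{b}\le LK_M\|u\|\,|a|\,|b|\le\hat K_M|u|\,|a|\,|b| .
\end{equation}
\end{lemma}

\begin{proof}
The functions $f(x(t))$, $F(x(t))$ and $\matM(x(t))$ are locally Lipschitz, so all
three are differentiable at almost every $t_0>0$. Fix such a time, and let $j(t)$
be the expression in braces in \eqref{eq:gap} with $x=x(t)$ and $y=T(x(t_0))$. Then
$f(x(t))-j(t)$ is nonnegative and vanishes at $t_0$. Hence $\dot f=dj/dt$ at $t_0$,
which is \eqref{eq:fdot}.

The bounds on $\dot F$ follow from Assumption~\ref{ass:F} applied to difference
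quotients. For the others use $\dot Q=-Q\dot{\matM}Q$,
$\|\dot{\matM}\|\le K_M\|u\|$, $\|Qa\|\le\sqrt L|a|$ and $\|u\|\le\sqrt L|u|$.
\end{proof}

When $F(\bar x)\ne0$, the gap can grow linearly away from $\bar x$. We remove its
linear part by setting
\begin{equation}\label{eq:env}
\ell(x):=\inner{F(\bar x)}{x-\bar x},\qquad
\env(x):=\ell(x)-f(x)
=\min_{y\in\setS}\Bigl\{\ell(y)+\inner{g}{y-x}+\frac{|y-x|^2}{2\alpha}\Bigr\}.
\end{equation}
This is an analogue of the forward--backward envelope of \cite{Patrinos2013}. It
is the potential mentioned in the introduction.

\begin{lemma}[Envelope estimates]\label{lem:env}
For every $x\in\setS$ one has $\env\le\ell$ and
\begin{align}
\env&\ge\alpha\inner{g}{u}+\tfrac\alpha2|u|^2\ge-\tfrac\alpha2\hat K^2r^2,
\label{eq:envlow}\\
2\alpha\env&\le r^2-|h+d|^2-2\alpha\hat\mu r^2,\label{eq:envup}\\
\inner{Qu}{h}&\le-\env-\hat\mu r^2-\tfrac\alpha2|u|^2
\le-\hat\mu r^2-\alpha\inner{g}{u}-\alpha|u|^2 .\label{eq:radial}
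\end{align}
Along every trajectory and for almost every $t$,
\begin{equation}\label{eq:envdot}
\dot\env=-\inner{g}{u}-|u|^2+\alpha\inner{\dot F}{u}+\tfrac\alpha2\inner{\dot Qu}{u}.
\end{equation}
\end{lemma}

\begin{proof}
The choice $y=x$ in \eqref{eq:env} gives $\env\le\ell$. The minimum is attained at
$T(x)$, and $\ell(T(x))\ge0$, which gives \eqref{eq:envlow}. By strong convexity,
the value at $y=\bar x$ exceeds the minimum by at least
$|T(x)-\bar x|^2/(2\alpha)$. That value is $-\inner{g}{h}+r^2/(2\alpha)$, so
\eqref{eq:envup} holds. Expanding $|h+d|^2$ in \eqref{eq:envup} and then using
\eqref{eq:envlow} gives \eqref{eq:radial}. Finally, subtract \eqref{eq:fdot} from
$\dot\ell=\inner{F(\bar x)}{u}$ to obtain \eqref{eq:envdot}.
\end{proof}

\section{Stability analysis}\label{sec:stability}

The local theorem combines the envelope with the weighted distance. The global
theorem uses the gap alone. Differential inequalities hold almost everywhere, for
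locally Lipschitz functions of time.

\subsection{Local convergence at every step size}

\begin{theorem}[Local exponential stability]\label{thm:local}
Let Assumptions~\ref{ass:F} and~\ref{ass:M} hold, and let $\lambda,\alpha>0$. With
the constants \eqref{eq:constants}, put
\begin{equation}\label{eq:radius}
A:=\alpha_0\min\Bigl\{\frac1\alpha,\ L^2K_M\|F(\bar x)\|\Bigr\},\qquad
R:=\frac{1}{8\hat K_M\max\bigl\{\kappa,\sqrt{\log(1+A)}\bigr\}} .
\end{equation}
Every trajectory with $r(x(0))\le R$ satisfies
$r(x(t))\le Ce^{-\lambda\eta t}\,r(x(0))$ for all $t\ge0$, where
\[
(C,\eta)=
\begin{cases}
\bigl(2,\ \alpha\hat\mu/2\bigr),&\alpha<\alpha_0,\\[4pt]
\Bigl(\kappa\sqrt{2(1+\alpha^2\hat K^2)},\
\dfrac{\alpha\hat\mu}{2(1+\alpha^2\hat K^2)}\Bigr),&\alpha\ge\alpha_0 .
\end{cases}
\]
In particular this holds whenever $\|x(0)-\bar x\|\le R/\sqrt L$.
\end{theorem}

\begin{proof}
Write $r_0=r(x(0))$. We may assume $r_0>0$.

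\medskip\noindent\emph{Case 1: $\alpha\ge\alpha_0$.}
Put
\[
\omega:=1-\frac{\alpha_0}{\alpha}\in[0,1),\qquad
W:=\tfrac12r^2-\omega\alpha\env,\qquad
\Lambda^2:=1+\omega\alpha^2\hat K^2,\qquad
Y^2:=r^2+\omega|d|^2 .
\]
By \eqref{eq:envlow} and \eqref{eq:envup},
\begin{equation}\label{eq:Wbounds}
(1-\omega)r^2+\omega|h+d|^2+2\omega\alpha\hat\mu r^2\le2W\le\Lambda^2r^2 .
\end{equation}
Since $\omega\alpha=\alpha-\alpha_0$, the relations \eqref{eq:radial},
\eqref{eq:envdot} and \eqref{eq:dots} give
\[
\dot W\le-\hat\mu Y^2-\alpha_0\inner{g}{u}-\alpha_0|u|^2
+\tfrac12\bigl[\inner{\dot Qh}{h}-\omega\inner{\dot Qd}{d}\bigr].
\]
The bracket equals $(1-\omega)\inner{\dot Qh}{h}+\omega\inner{\dot Q(h+d)}{h-d}$.
By \eqref{eq:dots}, Cauchy--Schwarz and \eqref{eq:Wbounds}, it is at most
\[
\hat K_M|u|\sqrt{(1-\omega)r^2+\omega|h+d|^2}\sqrt{(1-\omega)r^2+\omega|h-d|^2}
\le2\hat K_M\sqrt W\,Y|u| .
\]
Next, the definition of $\alpha_0$ and the bound $Y^2\ge\omega\alpha^2|u|^2$ give
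\[
-\alpha_0\inner{g}{u}-\alpha_0|u|^2
\le\frac{\hat\mu}{8}r^2-\frac{\hat\mu}{8\hat K^2}|u|^2
\le\frac{\hat\mu}{4}Y^2-\frac{\hat\mu\Lambda^2}{8\hat K^2}|u|^2 .
\]
Combining these estimates and maximizing over $|u|$ yields
\[
\dot W\le-\frac34\hat\mu Y^2-\frac{\hat\mu\Lambda^2}{8\hat K^2}|u|^2
+\hat K_M\sqrt W\,Y|u|
\le-\Bigl(\frac34-\hat K_M^2\kappa^2\,\frac{2W}{\Lambda^2}\Bigr)\hat\mu Y^2 .
\]
The quantity $2\hat K_M^2\kappa^2W/\Lambda^2$ starts at no more than
$\hat K_M^2\kappa^2r_0^2\le1/64$, and it is nonincreasing while it is below $1/4$.
It therefore stays below $1/4$, and
$\dot W\le-\hat\mu r^2/2\le-\hat\mu W/\Lambda^2$. By \eqref{eq:Wbounds},
$2W\ge\min\{1,2\alpha_0\hat\mu\}r^2=r^2/(2\kappa^2)$. Hence
$r^2\le2\kappa^2\Lambda^2r_0^2e^{-\hat\mu t/\Lambda^2}$, which implies the claim.

\medskip\noindent\emph{Case 2: $\alpha<\alpha_0$.}
Put $\theta:=\hat K_Mr_0$, so that $\theta\kappa\le1/8$ and
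$\theta^2\log(1+A)\le1/64$. We work on the maximal initial interval on which
$r\le2r_0$.

Here $\alpha\hat K\le1/4$. Inequality \eqref{eq:radial} gives
$\alpha|u|^2\le(1+\alpha\hat K)r|u|$, so $|d|\le5r/4$ and
$\hat K_M|d|/2\le1/4$. Thus \eqref{eq:envdot}, \eqref{eq:dots} and
\eqref{eq:envlow} give
\begin{equation}\label{eq:small}
\dot\env\le\hat Kr|u|-\tfrac12|u|^2\le\hat K^2r^2-\tfrac14|u|^2,\qquad
\env\ge-\tfrac18\hat\mu r^2 .
\end{equation}
Set $a:=8\theta^2r_0^2/\alpha_0$ and
\[
W:=\tfrac12r^2+\Psi(\env),\qquad
\Psi(z):=
\begin{cases}
\alpha_0z,&z\le0,\\
\alpha_0a\log(1+z/a),&z>0 .
\end{cases}
\]
The function $\Psi$ is $C^1$, with $\Psi'(z)=\alpha_0/(1+z_+/a)\in(0,\alpha_0]$,
where $z_+=\max\{z,0\}$. Since $\alpha_0\hat\mu\le1/4$,
\begin{equation}\label{eq:Wbounds2}
\tfrac{15}{32}r^2\le W\le\tfrac12r^2+\alpha_0\env_+ .
\end{equation}
From \eqref{eq:radial}, \eqref{eq:dots}, \eqref{eq:small} and
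$\alpha_0\hat K^2=\hat\mu/4$ we obtain
\begin{align*}
\dot W&\le-\env-\hat\mu r^2+\tfrac12\hat K_Mr^2|u|
+\tfrac14\hat\mu r^2-\tfrac14\Psi'(\env)|u|^2\\
&\le-\env_+-\tfrac58\hat\mu r^2
+\frac{\hat K_M^2r^4}{4\alpha_0}\Bigl(1+\frac{\env_+}{a}\Bigr),
\end{align*}
where the second line maximizes over $|u|$. The bound $r\le2r_0$ gives
\[
\frac{\hat K_M^2r^4}{4\alpha_0}\le4\theta^2\kappa^2\hat\mu r^2\le\frac{\hat\mu r^2}{8},
\qquad
\frac{\hat K_M^2r^4}{4\alpha_0a}\le\frac12 .
\]
Therefore $\dot W\le-\frac12(\env_++\hat\mu r^2)\le-\hat\mu W$.

It remains to bound the initial value. By Lemma~\ref{lem:env},
\[
\env(x(0))\le\min\bigl\{r_0^2/(2\alpha),\ \sqrt L\,\|F(\bar x)\|\,r_0\bigr\},
\]
and so $\env(x(0))/a\le A/(2\theta)^3$. The function $\theta^2\log(1/(2\theta))$
increases on $(0,1/8]$, hence
\[
\frac{W(x(0))}{r_0^2}
\le\frac12+8\theta^2\log(1+A)+24\theta^2\log\frac1{2\theta}
\le\frac12+\frac18+\frac38\log4<1.15 .
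\]
With \eqref{eq:Wbounds2} this gives $r^2\le2.5\,r_0^2e^{-\hat\mu t}$. So $r$ never
reaches $2r_0$, and the estimate holds for all $t\ge0$.
\end{proof}

\begin{remark}\label{rem:local}
For a fixed problem, the second entry in the definition of $A$ shows that one ball
around $\bar x$ is attracted for all $\alpha\in(0,\infty)$. If $F(\bar x)=0$, the
logarithm disappears. For $\alpha<\alpha_0$ the rate $\eta$ is at least the
half-rate $(1-\rho)/2$ of \cite{Alshahrani2026}. We have not optimized the factor
$8$, and \eqref{eq:oldlocal} can be the larger radius when neither $\mu/K$ nor
$\alpha\mu$ is small.
\end{remark}

\subsection{Global convergence at every step size}

Put $F_{\max}:=\sup_{x\in\setS}\|F(x)\|$ and $D:=\diam\setS$. Both may be infinite.

\begin{theorem}[Decay of the gap]\label{thm:global}
Let Assumptions~\ref{ass:F} and~\ref{ass:M} hold, let $\lambda,\alpha>0$ and
$x_0\in\setS$, and put
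\begin{equation}\label{eq:Gamma}
\Gamma:=\min\Bigl\{F_{\max},\ \frac{LD}{\alpha},\ \sqrt{\frac{2Lf(x_0)}{\alpha}}\Bigr\},
\qquad
\gamma:=\min\Bigl\{\frac12,\ \frac{\alpha\mu}{L}-\frac{\alpha K_M\Gamma}{2}\Bigr\}.
\end{equation}
If $LK_M\Gamma<2\mu$, then $\gamma>0$ and the trajectory from $x_0$ satisfies
\begin{equation}\label{eq:globalrate}
\frac\mu2\min\{1,\alpha\hat\mu\}\,\|x(t)-\bar x\|^2\le f(x(t))
\le e^{-2\lambda\gamma t}f(x_0),\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Take $y=x-\vartheta h$ with $\vartheta=\min\{1,\alpha\hat\mu\}$ in \eqref{eq:gap}.
Since $\inner{F(x)}{h}\ge\mu\|h\|^2$, we get
\[
f\ge\Bigl(\vartheta\mu-\frac{\vartheta^2L}{2\alpha}\Bigr)\|h\|^2
\ge\frac{\vartheta\mu}{2}\|h\|^2 .
\]
This is the first inequality.

Put $\nu:=-\inner{F(x)+Qu}{u}$. Then $\nu\ge0$ by \eqref{eq:opt} with $y=x$, and
$f=\alpha\nu+\frac\alpha2|u|^2$. Lemma~\ref{lem:gap} gives
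\begin{equation}\label{eq:fdecay}
\dot f\le-\nu-\alpha\mu\|u\|^2+\tfrac\alpha2LK_M\|u\|\,|u|^2 .
\end{equation}
The facts $\nu\ge0$, $\alpha\|u\|\le D$ and $|u|^2\le2f/\alpha$ give, respectively,
\[
|u|^2\le F_{\max}\|u\|,\qquad
|u|^2\le\frac{LD}{\alpha}\|u\|,\qquad
|u|^2\le\sqrt{\frac{2Lf}{\alpha}}\,\|u\| .
\]
We claim that $|u|^2\le\Gamma\|u\|$ at all times. This is immediate if $\Gamma$ is
one of the first two entries in \eqref{eq:Gamma}. Otherwise, \eqref{eq:fdecay}
shows that $f$ is nonincreasing while $LK_M\sqrt{2Lf/\alpha}<2\mu$. That strict
inequality holds initially, so it persists, $f\le f(x_0)$, and the claim follows.
Consequently
\[
\dot f\le-\nu-\frac\alpha L\bigl(\mu-\tfrac12LK_M\Gamma\bigr)|u|^2
\le-\frac{2\gamma}{\alpha}f ,
\]
and Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{corollary}[Global exponential stability]\label{cor:global}
Let Assumptions~\ref{ass:F} and~\ref{ass:M} hold with $\setS$ compact. Suppose that
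\begin{equation}\label{eq:newglobal}
LK_MF_{\max}<2\mu\qquad\text{or}\qquad\alpha>\frac{L^2K_MD}{2\mu}.
\end{equation}
Then \eqref{eq:globalrate} holds for every $x_0\in\setS$. Moreover there are
$C',\eta'>0$ such that $\|x(t)-\bar x\|\le C'e^{-\lambda\eta't}\|x_0-\bar x\|$ for
all $x_0\in\setS$ and $t\ge0$.
\end{corollary}

\begin{proof}
Either condition bounds $\gamma$ below by a positive number independent of $x_0$.
If $\|x_0-\bar x\|\le R/\sqrt L$, use Theorem~\ref{thm:local}. Otherwise use
\eqref{eq:globalrate} together with
$f(x_0)\le(\max_\setS f)\,LR^{-2}\|x_0-\bar x\|^2$.
\end{proof}

\begin{remark}\label{rem:global}
Condition \eqref{eq:oldglobal} implies the first condition in
\eqref{eq:newglobal}. In that case $\gamma\ge\min\{1/2,c_g\}$, because
$1-\rho\le\alpha\mu/L$. The second condition is in line with the fact that large
steps bring $T(x)$ close to a best response, for which gap functions are known to
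decrease in monotone games \cite{Hofbauer2009}. The third entry of
\eqref{eq:Gamma} needs neither compactness nor knowledge of $\bar x$. Dropping the
constraint in \eqref{eq:gap} shows that it is at most
$\sqrt L\,\|F(x_0)\|_{\matM(x_0)}$.
\end{remark}

\section{A rotating metric at the variation threshold}\label{sec:planar}

The idea of turning the eigenframe with the polar angle comes from
\cite[Example~2]{Alshahrani2026}. To reach the threshold we use a metric close to a
scalar one and an operator that rotates fast.

Let $J=\begin{psmallmatrix}0&-1\\1&0\end{psmallmatrix}$, and let $\pi$ be the
Euclidean projection of $\R^2$ onto the closed unit disk. For $0<\delta<1$ define
\[
\Sigma(w):=\begin{pmatrix}-2w_1w_2&w_1^2-w_2^2\\w_1^2-w_2^2&2w_1w_2\end{pmatrix},
\qquad M_\delta(w):=I-\delta\,\Sigma(\pi w).
\]
If $w$ and $\tilde w$ are read as complex numbers, then
$\|\Sigma(w)-\Sigma(\tilde w)\|$ is the modulus of $w^2-\tilde w^2$. Hence
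$\|M_\delta-I\|\le\delta$, and $M_\delta$ is $2\delta$-Lipschitz on $\R^2$. On the
unit circle $\Sigma(w)$ exchanges $w$ and $Jw$. So for every real $b$,
\begin{equation}\label{eq:circle}
M_\delta(w)(I+bJ)w=(1-\delta b)\,w+(b-\delta)\,Jw,\qquad\|w\|=1 .
\end{equation}

\begin{proposition}[The constant $2$ is exact]\label{prop:sharp}
Let $L>1$ and $\epsilon>0$. There are a closed disk $\setS$, a linear operator $F$
and a metric $\matM$ that satisfy Assumptions~\ref{ass:F} and~\ref{ass:M} with
$LK_MF_{\max}<(2+\epsilon)\mu$, and for which \eqref{eq:flow} has a nonconstant
periodic orbit at every sufficiently small $\alpha$. On that orbit one also has
$LK_M\sqrt{2Lf/\alpha}<(2+\epsilon)\mu$.
\end{proposition}

\begin{proof}
Take $\delta$ so small that $(1+\delta)/(1-\delta)\le L^2$, and set
\[
\setS=\{x\in\R^2:\|x\|\le1+\delta\},\qquad
F(x)=(I+\delta^{-1}J)x,\qquad
\matM=\frac{M_\delta}{L(1-\delta)} .
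\]
The assumptions hold with $\mu=1$ and $LK_M=2\delta/(1-\delta)$. By
\eqref{eq:circle}, $\matM(x)F(x)$ is a fixed positive multiple of $Jx$ on the unit
circle. For small $\alpha$ the forward point lies in $\setS$, so that circle is a
periodic orbit. On it $2f/\alpha=\inner{F}{\matM F}=(\delta^{-2}-1)/(L(1-\delta))$.
Thus
\[
LK_MF_{\max}=\frac{2(1+\delta)\sqrt{1+\delta^2}}{1-\delta},\qquad
LK_M\sqrt{2Lf/\alpha}=\frac{2\sqrt{1+\delta}}{1-\delta}.
\]
Both tend to $2$ as $\delta\downarrow0$.
\end{proof}

\section{An expanding spiral and the optimal radius}\label{sec:spiral}

Let $R^*=R^*(\mu,K,L,K_M,\alpha)$ be the largest radius with the following
property. In every dimension, and for all $\setS,F,\matM$ satisfying
Assumptions~\ref{ass:F} and~\ref{ass:M} with these constants, every trajectory with
$\|x(0)-\bar x\|<R^*$ converges to $\bar x$. No local theorem stated in terms of
these five constants can certify a larger ball.

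\begin{theorem}[Optimal radius]\label{thm:optimal}
Put $\Theta:=\max\bigl\{K/\mu,\sqrt{\log(1+1/(\alpha\mu))}\bigr\}$. For every $L>1$
there are constants $\kappa_L$ and $C_L$ such that
\[
\frac{1}{8L^4K_M\Theta}\le R^*\le\frac{C_L}{K_M\Theta}
\]
whenever $K/\mu\ge\kappa_L$, $K_M>0$ and $\alpha>0$. The lower bound holds for all
$K\ge\mu$.
\end{theorem}

The logarithmic part of the upper bound comes from the following example.

\begin{proposition}[Escape from a small ball]\label{prop:spiral}
For every $L>1$ there are constants $K_0,K_1,N_0$ with the following property. For
every integer $N\ge N_0$ and every $0<\alpha\le\exp(-5N^2)$, there is a problem in
$\R^{N^2+4}$ with $(\mu,K,L,K_M)=(\frac12,K_0,L,K_1)$ that has a trajectory which
starts within $2/N$ of $\bar x$ and does not converge to $\bar x$.
\end{proposition}

We prescribe a spiral and then choose the data so that the flow follows it. A
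convex potential drives the state along the spiral, the metric tilts the motion
outward, and a planar trap holds the state at the end. Convex gradient flows that
keep turning into new directions go back to Baillon \cite{Baillon1978}. The
realization of a prescribed curve as such a flow is studied in \cite{Durand2019}.

\begin{proof}[Proof of Proposition~\ref{prop:spiral}]
Put $\delta:=(1-L^{-1})/2$. A number $s_0\ge23$ depending only on $L$ is fixed in
Step~3. We assume that $N\ge s_0+1$ is large. The parameters $s,\sigma$ range over
$[s_0,N]$, we write $\tau=\sigma-s$, and primes denote derivatives in the curve
parameter.

\medskip\noindent\emph{Step 1: the spiral.}
Define $q(s)\in\R^{N^2+1}$ by
\[
q_i(s):=\binom{N^2}{i}^{1/2}\cos^{N^2-i}(s/N)\,\sin^i(s/N),\qquad i=0,\dots,N^2 .
\]
By the binomial theorem, $\inner{q(s)}{q(\sigma)}=k(\tau):=\cos^{N^2}(\tau/N)$, and
$0<k(\tau)\le\exp(-\tau^2/2)$ because $\tau/N\in[-1,1]$. Differentiating the
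identity gives
\[
\|q\|=\|q'\|=1,\quad\inner{q}{q'}=0,\quad\|q''\|^2=3-\frac{2}{N^2},\quad
\inner{q'(s)}{q(\sigma)}=N\tan(\tau/N)\,k(\tau).
\]
Set
\[
\xi(s):=\frac{q(s)}{s},\qquad\phi(s):=\exp(s^2),\qquad
m(s):=\Bigl(s+\frac1s\Bigr)q'(s)+q(s),\qquad p:=\phi'm .
\]
Then $\inner{m}{\xi'}=1$, $\inner{p}{\xi'}=\phi'$ and $\inner{p}{\xi}=2\phi$. We
claim that
\begin{equation}\label{eq:margin}
\Delta(s,\sigma):=\phi(\sigma)-\phi(s)-\inner{p(s)}{\xi(\sigma)-\xi(s)}\ge\tau^2 .
\end{equation}

Suppose first that $\tau\ge-1/s$. On $[s_0,N]$ we have $\|m(s)\|\le s+1$ and
$\|\xi''(s)\|\le2/s$. All points between $s$ and $\sigma$ are at least $s-1$, so
Taylor's formula gives $\inner{m(s)}{\xi(\sigma)-\xi(s)}\le\tau+2\tau^2$. On the
other hand, $2s\tau\ge-2$ and $s\ge23$ give
\[
\frac{\phi(\sigma)-\phi(s)}{\phi'(s)}\ge\frac{e^{2s\tau}-1}{2s}
\ge\tau+e^{-2}s\tau^2\ge\tau+3\tau^2 .
\]
Hence $\Delta\ge\phi'(s)\tau^2\ge\tau^2$. If instead $\tau<-1/s$, then
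$N\tan(\tau/N)<-1/s$, so $\inner{m(s)}{\xi(\sigma)}\le0$. In that case
$\Delta\ge-\phi(s)+2\phi(s)\ge s^2\ge\tau^2$. This proves \eqref{eq:margin}.

\medskip\noindent\emph{Step 2: the convex potential.}
The spiral will be traversed with $\dot s=-v(s)$, where $v:=(s^2+1)\phi'$. Put
\[
y:=\xi-\alpha v\xi',\qquad\psi(s):=\phi(s_0)+\int_{s_0}^s\inner{p}{y'} .
\]
The norms of $p$, $p'$, $v\xi'$ and $(v\xi')'$ are bounded by a fixed polynomial in
$s$ times $\exp(s^2)$. For large $N$ they are at most $\beta:=\exp(2N^2)$, and
$\alpha(N+1)\beta^2\le1$. The functions $\psi$ and $\phi$ differ by at most
$\alpha N\beta^2$. Therefore
\[
\psi\ge\phi-1\ge0,\qquad\inner{p}{y}-\psi\ge\phi-1\ge0,
\]
and, by \eqref{eq:margin},
\[
\psi(\sigma)-\psi(s)-\inner{p(s)}{y(\sigma)-y(s)}
=\Delta(s,\sigma)-\alpha\int_s^\sigma\inner{p(\cdot)-p(s)}{(v\xi')'}
\ge\bigl(1-\tfrac12\alpha\beta^2\bigr)\tau^2\ge0 .
\]
These three inequalities show that the finite convex function
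\[
\Phi(\tilde\xi):=\max\Bigl\{0,\ \max_{s_0\le s\le N}
\bigl[\psi(s)+\inner{p(s)}{\tilde\xi-y(s)}\bigr]\Bigr\}
\]
satisfies
\begin{equation}\label{eq:Phi}
\Phi\ge0=\Phi(0),\qquad\Phi(y(s))=\psi(s),\qquad p(s)\in\partial\Phi(y(s)).
\end{equation}

\medskip\noindent\emph{Step 3: the metric along the spiral.}
Let $G:=I+2\delta^{-1}J$ and $e_1=(1,0)$. By \eqref{eq:circle},
\begin{equation}\label{eq:outward}
\inner{M_\delta(w)Gw}{w}=-1,\qquad\|w\|=1 .
\end{equation}
So $M_\delta(e_1)Ge_1$ points strictly into the unit disk at $e_1$. We may
therefore choose a smooth curve $\zeta:[s_0,\infty)\to\R^2$, independent of $N$ and
$\alpha$, that vanishes for $s\ge s_0+1$ and satisfies
\begin{equation}\label{eq:zeta}
\zeta(s_0)=e_1,\qquad v(s_0)\zeta'(s_0)=M_\delta(e_1)Ge_1,\qquad
1-\|\zeta(s)\|\ge c_0\min\{s-s_0,1\}
\end{equation}
for some $c_0>0$. For a small $\varepsilon>0$ put
\[
X(s):=\bigl(\xi(s),\varepsilon\zeta(s)\bigr),\qquad
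B(w):=\diag\bigl(I,M_\delta(w/\varepsilon)\bigr),
\]
and define three vectors in $\R^{N^2+1}\times\R^2$ by $j:=(q',0)$ and
\begin{align*}
a&:=\frac sv\bigl(p+\xi,\ \varepsilon G\zeta\bigr)
=\Bigl(q'+\Bigl(\frac{s}{s^2+1}+\frac1v\Bigr)q,\ \frac{\varepsilon s}{v}G\zeta\Bigr),\\
c&:=sX'-B(\varepsilon\zeta)a
=\Bigl(-\Bigl(\frac1s+\frac{s}{s^2+1}+\frac1v\Bigr)q,\
\varepsilon s\Bigl(\zeta'-\frac{M_\delta(\zeta)G\zeta}{v}\Bigr)\Bigr).
\end{align*}
We use the symmetric rank-two secant correction of quasi-Newton methods
\cite{Dennis1977},
\[
E(s):=cj^\top+jc^\top-\inner{c}{a}\,jj^\top .
\]
Since $\inner{j}{a}=1$, we have $Ea=c$. Equivalently,
\begin{equation}\label{eq:secant}
\bigl(B(\varepsilon\zeta)+E\bigr)\bigl(p+\xi,\ \varepsilon G\zeta\bigr)=vX' .
\end{equation}

The second components of $a$ and $c$ vanish for $s\ge s_0+1$, are proportional to
$\varepsilon$, and do not depend on $N$. Given $s_0$ and $\zeta$, choose
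$\varepsilon$ so that these components and their derivatives have norm at most
$1/(s_0+1)$. Then $a,a',j,j',sc,sc'$ are bounded by an absolute constant. Hence
\begin{equation}\label{eq:Ebound}
\|E(s)\|_{\rm F}+\|E'(s)\|_{\rm F}\le C_0/s
\end{equation}
with an absolute constant $C_0$. We now fix $s_0:=\max\{23,C_0/\delta\}$, then
$\zeta$, then $\varepsilon$. All three depend only on $L$, and
$\|E(s)\|_{\rm F}\le\delta$.

\medskip\noindent\emph{Step 4: extension of the metric.}
For $s<\sigma$, estimate \eqref{eq:Ebound} gives
$\|E(s)-E(\sigma)\|_{\rm F}\le2C_0\min\{\tau,1\}/s$. The distance from $\xi(s)$ to
the line spanned by $q(\sigma)$ gives
\[
\|X(s)-X(\sigma)\|\ge\frac{\sqrt{1-k(\tau)^2}}{s}\ge\frac{\min\{\tau,1\}}{2s}.
\]
So $X(s)\mapsto E(s)$ is $4C_0$-Lipschitz. Extend it by the constant value $E(s_0)$
to the cylinder $\{(\tilde\xi,w):\|w\|=\varepsilon\}$, which meets the curve only at
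$X(s_0)$. By \eqref{eq:zeta}, the distance from $X(s)$ to the cylinder is at least
$\varepsilon c_0\min\{s-s_0,1\}$. The extended map thus has a Lipschitz constant
depending only on $L$.

By Kirszbraun's theorem \cite{Kirszbraun1934}, a Lipschitz map from a subset of one
Euclidean space into another extends to the whole space with the same constant. We
apply it with values in the symmetric matrices under the Frobenius norm, and then
project onto the Frobenius ball of radius $\delta$. Call the result $\tilde E$. On
$\R^{N^2+1}\times\R^2\times\R$ put
\[
\matM(\tilde\xi,w,z):=\diag\bigl(B(w)+\tilde E(\tilde\xi,w),\ 1\bigr).
\]
Then $\|\matM-I\|\le2\delta=1-L^{-1}$. Since $2-L^{-1}\le L$,
Assumption~\ref{ass:M} holds with the given $L$ and a constant $K_M=K_1$ depending
only on $L$.

\medskip\noindent\emph{Step 5: the feasible set and the operator.}
Let $s(t)$ solve $\dot s=-v(s)$ with $s(0)=N$. It reaches $s_0$ at a finite time
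$t_1$. On $[0,t_1]$ let $Z$ solve
\[
Z+\alpha\dot Z=\psi(s(t)),\qquad Z(0)=\Phi(\xi(N)).
\]
The map $t\mapsto1/s(t)$ is a diffeomorphism onto $[1/N,1/s_0]$. So there is a
Lipschitz function $\chi:\R\to\R$ with $\chi(0)=0$ and
$\chi(1/s(t))=-Z(t)-\dot Z(t)$. Choose $H$ larger than both $NZ(0)$ and the
Lipschitz constant of $\chi$, and set
\[
\setS:=\{(\tilde\xi,w,z):Hz\ge\Phi(\tilde\xi)\},\qquad
F(\tilde\xi,w,z):=\Bigl(\tilde\xi,\ Gw,\ H+z+\frac{\chi(\|\tilde\xi\|)}{H}\Bigr).
\]
The set $\setS$ is closed and convex. Without the term in $\chi$, the operator is
$1$-strongly monotone. That term is $1$-Lipschitz in $\tilde\xi$ and enters only the
last coordinate, so it lowers the modulus by at most $1/2$. Assumption~\ref{ass:F}
therefore holds with $\mu=1/2$ and $K=K_0:=\|G\|+1$. Since
$0\in\setS\subset\{z\ge0\}$ and $F(0)=(0,0,H)$, the solution is $\bar x=0$.

Put $x(t):=\bigl(X(s(t)),Z(t)/H\bigr)$ for $0\le t\le t_1$. Then $x(0)\in\setS$ and
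$\|x(0)\|\le2/N$. The point $x+\alpha\dot x$ has first component $y(s)$ and last
component $\psi(s)/H$, so it lies in $\setS$ by \eqref{eq:Phi}. By variation of
constants, $x(t)$ is an average of such points and of $x(0)$, so $x(t)\in\setS$ as
well. Equation \eqref{eq:secant} and the choice of $\chi$ give
\[
F(x)+Q(x)\dot x=\bigl(-p(s),\,0,\,H\bigr).
\]
For any $\tilde x=(\tilde\xi,w,z)\in\setS$, it follows from \eqref{eq:Phi} that
\[
\inner{F(x)+Q(x)\dot x}{\tilde x-(x+\alpha\dot x)}
=Hz-\psi(s)-\inner{p(s)}{\tilde\xi-y(s)}\ge0 .
\]
By \eqref{eq:opt}, $x+\alpha\dot x=T(x)$. Thus $x(\cdot)$ is a trajectory of
\eqref{eq:flow} on $[0,t_1]$. We continue it to all $t\ge0$.

\medskip\noindent\emph{Step 6: the trap.}
At time $t_1$ the planar component satisfies $\|w\|=\varepsilon$. By
\eqref{eq:zeta} the second component of $c(s_0)$ is zero, so $E(s_0)$ is supported
in the first diagonal block. Hence $\matM$ is block diagonal wherever
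$\|w\|=\varepsilon$, with planar block $M_\delta(w/\varepsilon)$. The set $\setS$
does not constrain $w$. At all such points we therefore have
$\dot w=-M_\delta(w/\varepsilon)Gw$, and \eqref{eq:outward} gives
$\frac{d}{dt}\|w\|^2=2\varepsilon^2>0$. The trajectory is $C^1$, so
$\|w(t)\|\ge\varepsilon$ for all $t\ge t_1$. It does not converge to $\bar x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
In \eqref{eq:radius} we have $A\le\alpha_0/\alpha\le1/(\alpha\mu)$ and
$\kappa=L^2K/\mu$. Hence $R/\sqrt L\ge1/(8L^4K_M\Theta)$, and
Theorem~\ref{thm:local} gives the lower bound.

For the upper bound we use two scalings, with $b>0$. Replacing $(F,\alpha)$ by
$(bF,\alpha/b)$ leaves the flow unchanged. Replacing $(\setS,F,\matM)$ by
$(b\setS,bF(\cdot/b),\matM(\cdot/b))$ multiplies trajectories by $b$ and divides
$K_M$ by $b$. So $K_MR^*$ depends only on $L$, $K/\mu$ and $\alpha\mu$. It is
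nonincreasing in $K/\mu$, since a larger $K$ admits more problems. Put
\[
\kappa_L:=\max\Bigl\{2K_0,\ \sqrt{1+(1-L^{-1})^{-2}}\Bigr\}.
\]

First normalize $\mu=1$, and let $\delta:=(K^2-1)^{-1/2}\le1-L^{-1}$. Take
$\setS=\R^2$, $F(x)=(I+\delta^{-1}J)x$ and $\matM=M_\delta$, so that $K_M=2\delta$.
By \eqref{eq:circle}, the unit circle is a periodic orbit for every $\alpha>0$.
Hence
\begin{equation}\label{eq:upper1}
K_MR^*\le2\delta\le3\mu/K .
\end{equation}

Next normalize $\mu=1/2$. If $\alpha\le\exp(-5(N_0+1)^2)$, apply
Proposition~\ref{prop:spiral} with $N=\lfloor\sqrt{\log(1/\alpha)/5}\rfloor$. It
gives $K_MR^*\le2K_1/N$, which is at most an $L$-dependent multiple of
$(\log(1+1/(\alpha\mu)))^{-1/2}$. Together with \eqref{eq:upper1}, this is the upper
bound. For larger $\alpha$ the logarithm in $\Theta$ is bounded in terms of $L$, and
\eqref{eq:upper1} alone suffices.
\end{proof}

\section{The certificates on a known example}\label{sec:numbers}

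The numbers in this section are evaluations of closed formulas. Example~2 of
\cite{Alshahrani2026} has $\mu=1$, $K=\sqrt5$, $D=2.2$, $F_{\max}=1.1\sqrt5$,
$L=3+\sqrt5$ and $K_M=3.571$, with $\bar x=0$ and $F(\bar x)=0$. At $\alpha=0.05$ it
has an annulus of periodic orbits.

At that step, the set certified by \eqref{eq:oldlocal} lies inside the Euclidean
ball of radius $1.8\times10^{-4}$. Theorem~\ref{thm:global} and
Remark~\ref{rem:global} certify
\[
\|x_0\|<\frac{2\mu}{L^2KK_M}\approx9.1\times10^{-3}
\]
at every step size. By Corollary~\ref{cor:global}, the same operator and metric give
a globally exponentially stable flow as soon as $\alpha\ge108$.

The same paper interpolates between this metric and the identity with a parameter
$\tau\in[0,1]$, for which $K_M=3.571\tau$ and $L^{-1}=1-\tau(1+\sqrt5)/4$.
Condition \eqref{eq:oldglobal} holds up to $\tau\approx0.139$ at $\alpha=0.05$. The
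first condition in \eqref{eq:newglobal} holds for $\tau\le0.192$ at every
$\alpha>0$.

\section{Limitations and Further Work}\label{sec:future}

Our sharpness statements concern the worst case over a class of problems. A given
problem can have a far larger basin, as the example of Section~\ref{sec:numbers}
does.

Theorem~\ref{thm:optimal} leaves the optimal dependence on $L$ open. Its upper bound
also requires $K/\mu$ to be large. Some such condition is needed, because for
$K=\mu$ the operator is the gradient of a strongly convex quadratic, which decreases
along the flow in every metric.

The spiral lives in a dimension of order $\log(1/(\alpha\mu))$. We have not
determined the optimal radius in a fixed dimension, where the logarithm may be
absent.

Proposition~\ref{prop:sharp} shows that $LK_MF_{\max}<2\mu$ is the best condition of
its form that works for all step sizes, or for all small ones. It does not identify
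the best condition at one prescribed step, and we do not claim that the large-step
threshold in \eqref{eq:newglobal} is sharp.

\end{document}
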